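\documentclass[12pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sing}{sing}
\DeclareMathOperator{\Span}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T_{\mathcal K}}
\newcommand{\D}{\mathcal D}

\begin{document}

\title[Lipschitz regularity by deformation of trajectories]{An elementary
proof of partial Lipschitz regularity for the sub-Riemannian minimum time
function in dimensions two and three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the minimum time needed to reach a nonempty closed target along a
driftless system of real-analytic, bracket generating vector fields on
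$\R^n$. Albano, Basco and Cannarsa proved that, off the target, this function
is locally Lipschitz when $n=2$, and locally Lipschitz outside a closed null
set when $n=3$. We give a short proof of both statements by deforming
admissible trajectories directly. It uses neither optimal trajectories, nor
the maximum principle, nor nonsmooth analysis. For $n=2$ it needs only
$C^\infty$ vector fields. For $n=3$ the exceptional set lies in the zero set
of one analytic determinant, which does not depend on the target.
\end{abstract}

\maketitle

\section{Introduction}

Let $f_1,\ldots,f_m$ be smooth, that is $C^\infty$, vector fields on $\R^n$,
and let $f(x)$ be the $n\times m$ matrix with columns $f_i(x)$. By a
\emph{trajectory} of duration $\theta$ we mean an absolutely continuous curve
$y:[0,\theta]\to\R^n$ such that
\begin{equation}\label{eq:state}
y'(t)=f(y(t))u(t)\quad\text{for a.e. }t\in[0,\theta],
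\end{equation}
for some measurable control $u$ with values in the closed unit ball of
$\R^m$. Given a nonempty closed set $\K\subset\R^n$, the \emph{minimum time
function} is
\[
\T(x)=\inf\{\theta\ge0\mid \text{a trajectory of duration $\theta$ joins $x$
to $\K$}\}.
\]
Throughout the paper we assume H\"ormander's condition: the vector fields and
their iterated brackets span $\R^n$ at each point,
\begin{equation}\label{eq:hor}
\operatorname{Lie}(f_1,\ldots,f_m)(x)=\R^n\qquad\forall x\in\R^n.
\end{equation}
The rank of $f(x)$ may vary with $x$. No growth condition is imposed, and the
infimum above need not be attained.

We are concerned with Lipschitz continuity of $\T$ in the Euclidean metric.
For real-analytic vector fields, Albano, Basco and Cannarsa \cite{ABC} proved
that $\T$ is locally Lipschitz on $\R^2\setminus\K$ if $n=2$, and on an open
subset of full measure of $\R^3\setminus\K$ if $n=3$. The purpose of this
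paper is a simpler proof of their result, which is contained in Theorems
\ref{t:2} and \ref{t:3} below. Our planar argument applies to all smooth
vector fields satisfying \eqref{eq:hor}. We do not address the corresponding
question for $n>3$, raised in \cite{ABC}.

Earlier work on Lipschitz regularity proceeds through singular minimizers. In
their absence, Cannarsa and Rifford \cite{CR} obtained local semiconcavity of
the distance from a point, away from that point, and Basco, Cannarsa and
Frankowska \cite{BCF} treated compact targets. Agrachev and Lee \cite{AL}
showed, by a second order study of the endpoint map, that only some singular
minimizers obstruct Lipschitz continuity. See also \cite[Chapter 12]{ABB} and,
for recent uniform estimates, Rizzi and Rovelli \cite{RR}. Targets with smooth
boundary were studied by Albano, Cannarsa and Scarinci \cite{ACS1,ACS2}.

The proof in \cite{ABC} has three stages. A regularity theorem of Sinestrari
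\cite{S} reduces the problem to the characteristic points of reachable sets,
which are defined through limiting normal cones. The maximum principle and a
weak compactness argument then attach a singular optimal trajectory to each
such point. Finally, these trajectories are located by means of a theorem of
Albano and Mughetti \cite{AM} on the symplectic structure of analytic
characteristic sets.

Our proof needs none of these stages. We take a trajectory from $x$ to $\K$
and turn it into one from a nearby point $z$, losing a time $O(|z-x|)$. In the
plane, a trajectory of bounded duration cannot leave a suitable rectangle
without visiting a fixed compact set on which $f$ has rank two. So we start
from $z$ with the same control and, at the time of that visit, rejoin the
original trajectory along a segment. In dimension three, off the zero set of a
determinant, the fields span either $\R^3$ or a contact distribution. In the
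latter case we move the whole trajectory by a contact flow which fixes the
target. Apart from calculus and basic facts on ordinary differential
equations, the Lipschitz results use only the Chow--Rashevskii theorem and the
fact that a nonzero analytic function vanishes on a null set.

Both deformations have classical origins. Keeping the control and correcting
the error afterwards is the usual way to prove Lipschitz continuity under
Petrov's condition, where the correction is made at the target; see
\cite[Chapter 8]{CS}. The construction of a contact vector field from an
arbitrary function can be found in Libermann \cite{L}. Kor\'anyi and Reimann
\cite{KR} estimated the distortion of the resulting flows in the Heisenberg
group; see \cite[Example 7.2]{ArM} for Lipschitz bounds, and \cite{FLP} for
localization by a bump function. What we add is the rectangle argument and the
use of localized contact flows to estimate $\T$, which we have not seen
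elsewhere.

Section \ref{s:pre} fixes the notation and treats points of full rank. Section
\ref{s:reg} turns the two deformations into regularity criteria for smooth
vector fields. Section \ref{s:app} applies them in dimensions two and three.

\section{Preliminaries}\label{s:pre}

We write $[X,Y]=DY\,X-DX\,Y$ for the bracket of two vector fields and $e^{sX}$
for the local flow of $X$. Matrices carry the operator norm. We set
\begin{gather*}
\D(x)=\Span\{f_1(x),\ldots,f_m(x)\},\\
\Omega=\{x\in\R^n\mid\D(x)=\R^n\}.
\end{gather*}
The set $\Omega$ is open, and may be empty. The \emph{Lipschitz singular
support} $\sing\supp_{Lip}\T$ consists of the points of $\R^n\setminus\K$
having no neighborhood on which $\T$ is Lipschitz.

Let $d(x,z)$ be the infimum of the durations of the trajectories from $x$ to
$z$. The Chow--Rashevskii theorem \cite[Chapter 3]{ABB} states that, under
\eqref{eq:hor}, $d$ is a finite distance which induces the Euclidean topology.
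Concatenating trajectories gives
\begin{equation}\label{eq:tri}
\T(z)\le d(z,x)+\T(x)\qquad\forall x,z\in\R^n.
\end{equation}
Hence $\T$ is finite and continuous.

\begin{lemma}\label{l:full}
For each compact set $Q\subset\Omega$ there are $\rho,C>0$ such that
\[
d(q,z)\le C|q-z|\qquad\text{whenever }q\in Q\text{ and }|q-z|\le\rho.
\]
In particular, $\T$ is locally Lipschitz on $\Omega$.
\end{lemma}

\begin{proof}
Choose $\rho$ so that the closed $\rho$-neighborhood of $Q$ lies in $\Omega$.
On that neighborhood the right inverse $G=f^*(ff^*)^{-1}$ of $f$ is
continuous, hence bounded by some $C$. The segment $y$ from $q$ to $z$, run at
Euclidean speed $1/C$, is then a trajectory with control $G(y)y'$. The last
assertion follows from \eqref{eq:tri}.
\end{proof}

\section{Regularity of the minimum time function}\label{s:reg}

\subsection{Correction at a point of full rank}

The first criterion carries the estimate of Lemma \ref{l:full} backwards along
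trajectories.

\begin{proposition}\label{p:visit}
Let $V\subset\R^n$ be open, let $R\subset\R^n$ and $Q\subset\Omega$ be
compact, and let $\sup_V\T<M<+\infty$. Suppose that for each trajectory $y$
from $V$ to $\K$ of duration at most $M$ there is a time $t_0$ with
\begin{equation}\label{eq:visit}
y([0,t_0])\subset R\quad\text{and}\quad y(t_0)\in Q.
\end{equation}
Then $\T$ is locally Lipschitz on $V$.
\end{proposition}

\begin{proof}
Take $\rho$ and $C$ from Lemma \ref{l:full}, and let $L$ be a Lipschitz
constant of $f$ on a ball containing the closed $\rho$-neighborhood of $R$.
Let $x,z\in V$ satisfy $e^{LM}|z-x|<\rho$. Take a trajectory $y$ from $x$ to
$\K$ of duration $\theta\le M$, and $t_0$ as in \eqref{eq:visit}.

Let $w$ solve \eqref{eq:state} with the control of $y$ and with $w(0)=z$. As
long as $t\le t_0$ and $w$ has stayed within distance $\rho$ of $y$,
Gronwall's inequality gives
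\[
|w(t)-y(t)|\le e^{LM}|z-x|<\rho.
\]
Therefore $w$ exists and satisfies this bound on all of $[0,t_0]$. Now follow
$w$ until time $t_0$, pass from $w(t_0)$ to $y(t_0)$ by Lemma \ref{l:full},
and continue along $y$. This shows that
\[
\T(z)\le t_0+Ce^{LM}|z-x|+(\theta-t_0).
\]
Since $\T(x)<M$, taking the infimum over $y$ yields
$\T(z)\le\T(x)+Ce^{LM}|z-x|$. Exchanging $x$ and $z$ ends the proof.
\end{proof}

\subsection{Deformation by a contact flow}

By \eqref{eq:tri}, $\T$ is Lipschitz along the flows of $f_1,\ldots,f_m$. The
next lemma gives a bound along other flows, which may be transverse to $\D$.

\begin{lemma}\label{l:flow}
Let $X$ be a smooth vector field with compact support in $\R^n\setminus\K$.
Suppose that
\begin{equation}\label{eq:sym}
[X,f_i]=\sum_{j=1}^m c_{ji}f_j,\qquad i=1,\ldots,m,
\end{equation}
for a smooth matrix $c=(c_{ji})$ with $\|c\|\le\Lambda$ on $\R^n$. Then
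\[
\T(e^{sX}(x))\le e^{\Lambda|s|}\,\T(x)\qquad\forall x\in\R^n,\ s\in\R.
\]
\end{lemma}

\begin{proof}
Put $\varphi_s=e^{sX}$, and define the $m\times m$ matrix $A(s,x)$ by
\[
\partial_sA=-c(\varphi_s(x))A,\qquad A(0,x)=I.
\]
It is continuous, and $\|A(s,x)\|\le e^{\Lambda|s|}$. By \eqref{eq:sym}, the
derivative of $f$ along $X$ is $DX\,f+fc$. Hence
$P(s)=f(\varphi_s(x))A(s,x)$ satisfies
\[
P'=(DX\,f+fc)A-fcA=DX\,P,\qquad P(0)=f(x),
\]
where $DX$, $f$ and $c$ are evaluated at $\varphi_s(x)$. The matrix
$D\varphi_s(x)f(x)$ solves the same linear Cauchy problem, so
\[
D\varphi_s(x)f(x)=f(\varphi_s(x))A(s,x).
\]

Let $y$ be a trajectory from $x$ to $\K$, with control $u$ and duration
$\theta$. By the last identity, $\varphi_s\circ y$ solves \eqref{eq:state}
with $A(s,y(t))u(t)$ in place of $u(t)$. This vector has norm at most
$e^{\Lambda|s|}$. Slowing the curve down by that factor, we obtain a
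trajectory of duration $e^{\Lambda|s|}\theta$ which starts at $\varphi_s(x)$.
It ends in $\K$, because $\varphi_s$ fixes each point of $\K$. It remains to
take the infimum over $y$.
\end{proof}

\begin{proposition}\label{p:contact}
Let $n=3$ and let $U\subset\R^3\setminus\K$ be open. Suppose that, at each
point of $U$, the space $\D$ has dimension two and $f_1,f_2,[f_1,f_2]$ are
linearly independent. Then $\T$ is locally Lipschitz on $U$.
\end{proposition}

\begin{proof}
Put $g=[f_1,f_2]$. Each smooth vector field on $U$ is a unique combination of
$f_1,f_2,g$, with smooth coefficients. Call it \emph{horizontal} if the
coefficient of $g$ vanishes. All the $f_i$ are horizontal, since $\dim\D=2$.

Fix $x_0\in U$ and $\chi\in C_c^\infty(U)$ with $\chi(x_0)=1$. For $i=1,2$,
let $\alpha_i$ be the coefficient of $g$ in $[\chi g,f_i]$, and set
\[
X=\chi g-\alpha_2f_1+\alpha_1f_2 .
\]
This field is supported in $\supp\chi$. Modulo horizontal fields,
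\[
[X,f_1]\equiv\alpha_1g+\alpha_1[f_2,f_1]=0,\qquad
[X,f_2]\equiv\alpha_2g-\alpha_2[f_1,f_2]=0.
\]
By the Leibniz rule, $[X,f_i]$ is then horizontal for all $i=1,\ldots,m$. Its
coefficients along $f_1$ and $f_2$ are smooth and supported in $\supp\chi$.
Thus $X$, extended by zero, satisfies the assumptions of Lemma \ref{l:flow}.

For $(x,s)$ near $(x_0,0)$ in $\R^3\times\R^3$, define
\[
\Phi(x,s)=e^{s_3X}\circ e^{s_2f_2}\circ e^{s_1f_1}(x).
\]
We have $\Phi(x,0)=x$, and the columns $f_1(x_0),f_2(x_0),X(x_0)$ of
$\partial_s\Phi(x_0,0)$ are linearly independent. The implicit function
theorem gives a smooth map $s=s(x,z)$, defined near $(x_0,x_0)$, such that
$\Phi(x,s(x,z))=z$ and $s(x,x)=0$. Hence $|s(x,z)|\le C|z-x|$ for all $x,z$ in
a small ball $B$ around $x_0$. By Lemma \ref{l:flow}, \eqref{eq:tri}, and the
boundedness of $\T$ on $B$, there is a constant $C'$ such that
\[
\T(z)\le e^{\Lambda|s_3|}\bigl(\T(x)+|s_1|+|s_2|\bigr)\le\T(x)+C'|z-x|
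\]
for all $x,z\in B$. So $\T$ is Lipschitz on $B$.
\end{proof}

\section{Applications}\label{s:app}

\subsection{The smooth case in dimension two}

\begin{theorem}\label{t:2}
Let $f_1,\ldots,f_m$ be smooth vector fields on $\R^2$ satisfying
\eqref{eq:hor}, and let $\K\subset\R^2$ be nonempty and closed. Then $\T$ is
locally Lipschitz on $\R^2\setminus\K$.
\end{theorem}

\begin{proof}
Fix $x_0\notin\K$. By \eqref{eq:hor}, one of the fields, say $f_1$, does not
vanish at $x_0$. On an open neighborhood $W$ of $x_0$ disjoint from $\K$,
choose coordinates $(x_1,x_2)$ centered at $x_0$ in which
$f_1=\partial_{x_1}$. The hypothesis of Proposition \ref{p:visit} does not
refer to coordinates, so we may check it in these.

Let $b(x)\in\R^m$ be the second row of $f(x)$ in the new coordinates. Then
$x\in\Omega$ whenever $b(x)\ne0$, and each trajectory in $W$ satisfies
\begin{equation}\label{eq:vert}
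|y_2'(t)|\le|b(y(t))|\quad\text{for a.e. }t.
\end{equation}
The function $b$ cannot vanish on an open interval of the axis $x_2=0$.
Otherwise all the $f_i$, and hence all their brackets, would be tangent to
that interval, against \eqref{eq:hor}. We can therefore choose $a_-<0<a_+$
close to $0$ with $b(a_\pm,0)\neq0$, and then $\delta>0$, so that the
rectangle
\[
R=[a_-,a_+]\times[-2\delta,2\delta]
\]
lies in $W$ and $b$ has no zero on its two vertical sides. Let
$M=1+\max_R\T$, and take $0<\varepsilon\le\delta/M$ such that
$|b|\ge\varepsilon$ on those sides. Set
\[
Q=\{x\in R\mid |b(x)|\ge\varepsilon\},\qquad
V=\,]a_-,a_+[\,\times\,]-\delta,\delta[\,.
\]
Then $Q$ is a compact subset of $\Omega$ which contains the vertical sides.

A trajectory $y$ from $V$ to $\K$ of duration at most $M$ reaches $\partial R$
at a first time $t_1\le M$. If it avoided $Q$ on $[0,t_1]$, then
\eqref{eq:vert} would give
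\[
|y_2(t_1)|<\delta+\varepsilon M\le2\delta.
\]
The point $y(t_1)$ would thus lie on a vertical side, hence in $Q$, a
contradiction. So \eqref{eq:visit} holds for some $t_0\le t_1$, and $\T$ is
Lipschitz near $x_0$ by Proposition \ref{p:visit}.
\end{proof}

\subsection{The real-analytic case in dimension three}

Analyticity enters only through the following fact: the zero set of a
real-analytic function on $\R^n$ which is not identically zero has Lebesgue
measure zero (see, e.g., \cite{M}).

\begin{theorem}\label{t:3}
Let $f_1,\ldots,f_m$ be real-analytic vector fields on $\R^3$ satisfying
\eqref{eq:hor}. There is a real-analytic function $\Delta\not\equiv0$ on
$\R^3$ such that, for every nonempty closed set $\K\subset\R^3$,
\[
\sing\supp_{Lip}\T\subset\{x\in\R^3\setminus\K\mid\Delta(x)=0\}.
\]
In particular, $\sing\supp_{Lip}\T$ has measure zero.
\end{theorem}

\begin{proof}
Let $r=\max_x\dim\D(x)$, so that $r\ge1$ by \eqref{eq:hor}. After relabeling,
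$f_1,\ldots,f_r$ form a basis of $\D$ at each point of some nonempty open set
$W$.

If $r=3$, take $\Delta=\det(f_1,f_2,f_3)$. Then $\Delta\ne0$ on $W$, and
$\{\Delta\ne0\}\subset\Omega$, so Lemma \ref{l:full} applies.

Suppose that $r\le2$. If the brackets $[f_i,f_j]$ with $i,j\le r$ took values
in $\D$ throughout $W$, then by the Leibniz rule so would all iterated
brackets of $f_1,\ldots,f_m$, against \eqref{eq:hor}. Hence $r=2$, and
\[
\Delta=\det(f_1,f_2,[f_1,f_2])
\]
is not identically zero. Since $\dim\D\le2$ everywhere, Proposition
\ref{p:contact} applies with $U=\{\Delta\ne0\}\setminus\K$.
\end{proof}

Rademacher's theorem now gives the differentiability result of \cite{ABC}.

\begin{corollary}
Under the assumptions of Theorem \ref{t:2} or of Theorem \ref{t:3}, $\T$ is
differentiable at almost every point outside $\K$.
\end{corollary}

\begin{remark}
In Theorem \ref{t:3} the singular support can be nonempty. An example,
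recalled in \cite{ABC}, is given in \cite[p.~3326]{ACS1}.
\end{remark}

\begin{remark}
Theorem \ref{t:3} concerns points outside the target, as does the proof in
\cite{ABC}, and this is unavoidable. Take $f_1=\partial_{x_1}$ and
$f_2=\partial_{x_2}+x_1\partial_{x_3}$. A trajectory of duration $\theta$ from
$q$ to $q+(0,0,h)$ has $\int_0^\theta u_2\,dt=0$, so
\[
|h|=\Bigl|\int_0^\theta(y_1-q_1)u_2\,dt\Bigr|\le\theta^2/2.
\]
Near an isolated point $q$ of $\K$ we have $\T=d(\cdot,q)$, which is therefore
not Lipschitz there. Let $F$ be a compact nowhere dense set of positive
measure. Let $\K$ consist of $F$ and of a bounded sequence in
$\R^3\setminus F$ whose set of cluster points is $F$. Then $\T$ is not
Lipschitz near any point of $F$.
\end{remark}

\end{document}
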